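# Simple approximation algorithms for TSP satisfying a biased triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Biased-TSP`, the vertices of a metric instance are split into two parts, and each edge between the parts has its cost multiplied by an unknown factor of at least 1. Mohan, Ramani and Mishra proved that this problem can be approximated within a factor of 7/2 in polynomial time. We give two short, independent proofs of their theorem. The first uses spanning trees and matchings and gives the factor 3. The second uses only minimum spanning trees and gives the factor 2.

*Keywords:* TSP; biased triangle inequality; approximation algorithms

## 1. Introduction

The Traveling Salesman Problem (TSP) asks for a cheapest Hamiltonian tour in a complete graph with nonnegative edge costs. For arbitrary costs, no constant factor can be guaranteed in polynomial time unless P = NP [8]. Under the triangle inequality, the double-tree algorithm achieves the factor 2 [7] and Christofides' algorithm achieves 3/2 [2].

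Both algorithms build a closed walk and then skip repeated vertices, a step that can be very expensive once the triangle inequality fails. Mohan, Ramani and Mishra [6] introduced a model in which it fails only across a given partition of the vertices, and showed that a constant factor is still possible. This paper simplifies the proof of that result.

### 1.1. Problem definition

Let $G=(V,E)$ be a complete undirected graph on $n$ vertices, and let $\mathcal P=\{V_1,V_2\}$ be a partition of $V$ into two nonempty parts. An edge with one end in each part is a *cross-edge*. Given nonnegative edge costs $c$ satisfying the triangle inequality, and a number $\beta(u,v)\ge 1$ for every cross-edge, put

$$
\hat c(u,v)=\begin{cases}\beta(u,v)\,c(u,v)&\text{if }(u,v)\text{ is a cross-edge},\\ c(u,v)&\text{otherwise.}\end{cases}
$$

In the `Biased-TSP` we receive $(G,\mathcal P,\hat c)$, but neither $c$ nor $\beta$, and seek a Hamiltonian tour of minimum $\hat c$-cost.

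### 1.2. Related work

The main theorem of [6] (Theorem 5 there) states that the `Biased-TSP` can be approximated within a factor of 7/2. Its proof classifies the minimum spanning tree by the arrangement of its cross-edges and by the depth of an associated component tree. Five algorithms handle the resulting cases.

Zhao, Duong, Hong and Shin [11] improved the factor to $2\alpha+\varepsilon$ for every fixed $\varepsilon>0$. Here $\alpha$, slightly below 3/2, is the ratio for the metric TSP [4]. They treat optimal tours with few and with many cross-edges separately, and call $(\alpha+\varepsilon)$-approximation algorithms for path and multi-path versions of the TSP [10]. They also give a quadratic-time 4-approximation, with better factors for particular shapes of the spanning tree. For a fixed number $k$ of parts, Zhao et al. [12] obtain the factor $\alpha k+1$, which is about 4 when $k=2$.

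### 1.3. Our results

Sections 3 and 4 each prove the 7/2 theorem for all instances, with a smaller constant. They share only the one-line Lemma 1. Neither classifies spanning trees or calls another approximation algorithm.

Section 3 is the shorter proof. It gives the factor 3 in $O(n^3)$ time. Joining one Hamiltonian path in each part by two cross-edges is an idea of [6], also used in [11]. The paths are Hoogeveen's [3], with the matchings bounded against the optimal tour as in [6]. What we add is the observation that the spanning tree of each part leaves enough slack to pay for one cross-edge. This removes the case analysis.

Section 4 is the more elementary proof, since it needs no matchings. It gives the factor 2, which to our knowledge improves on all earlier guarantees, at the price of $O(n^6)$ time. As in [6], we avoid creating cross-edges by short-cutting. Assembling a path recursively from paths of subtrees goes back to Sekanina [9] and was applied to relaxed triangle inequalities by Andreae and Bandelt [1]. Enumerating a few edges of the optimal tour also appears in [11]. The new ingredients are the invariant of Lemma 3 and the step that closes the path into a tour.

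## 2. Notations and preliminaries

We assume $n\ge4$, since three vertices admit only one tour. An optimal tour is denoted by $\sigma^*$. All costs refer to $\hat c$, and we set $\hat c(v,v)=0$. The cost of a walk or multigraph counts edges with multiplicity. A path may consist of one vertex, which is then both of its ends.

We use two standard algorithmic facts about complete graphs on at most $n$ vertices. A minimum spanning tree (MST) can be found in $O(n^2)$ time. If the number of vertices is even, a minimum cost perfect matching can be found in $O(n^3)$ time [5]. Only Section 3 uses the second fact.

The following observation from [6] is the only property of the bias that we need.

**Lemma 1.** *If $u$ and $v$ lie in the same part, then $\hat c(u,v)\le\hat c(W)$ for every walk $W$ from $u$ to $v$.*

**Proof.** We have $\hat c(u,v)=c(u,v)\le c(W)\le\hat c(W)$. □

In particular, let $X$ be a subset of one part. Skipping all vertices outside $X$ in a path or a tour does not increase its cost. We call this *restricting* the path or tour to $X$.

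## 3. A 3-approximation algorithm for `Biased-TSP`

Call two distinct cross-edges a *connecting pair* if they have different ends in each part that has more than one vertex.

**Lemma 2.** *Every Hamiltonian tour contains a connecting pair.*

**Proof.** Orient the tour. If two of its edges go from $V_1$ to $V_2$, they have different tails and different heads, so they form a connecting pair. Otherwise the tour consists of one Hamiltonian path in each part and two cross-edges joining their ends. These two edges form a connecting pair. □

---

**Algorithm 1.**

*Input:* An instance $(G,\mathcal P,\hat c)$. *Output:* A Hamiltonian tour.

1. Find a connecting pair $e_1,e_2$ of minimum total cost.
2. For $i=1,2$:
   - Compute an MST $T_i$ of $G[V_i]$.
   - Compute a minimum cost perfect matching $M_i$ on the set $S_i$ of vertices of $V_i$ that have odd degree in $T_i\cup\{e_1,e_2\}$.
   - In the multigraph $T_i+M_i$, take an Eulerian trail between the ends of $e_1$ and $e_2$ in $V_i$. Short-cut it to a Hamiltonian path $P_i$ of $G[V_i]$ with the same ends.
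3. Return $\sigma=P_1\cup P_2\cup\{e_1,e_2\}$.

---

**Theorem 1.** *Algorithm 1 approximates the `Biased-TSP` within a factor of 3.*

**Proof.** The degrees of the vertices of $V_i$ in $T_i\cup\{e_1,e_2\}$ sum to $2|E(T_i)|+2$, so $|S_i|$ is even. The multigraph $T_i+M_i$ is either a single vertex, or it is connected and its odd-degree vertices are exactly the two ends of $e_1,e_2$ in $V_i$. Hence the trail exists and $\sigma$ is a Hamiltonian tour. By Lemma 1, $\hat c(P_i)\le\hat c(T_i)+\hat c(M_i)$.

Let $f_1,f_2$ be a connecting pair in $\sigma^*$. Restricting the path $\sigma^*-f_i$ to $V_i$ gives a spanning tree of $G[V_i]$. If $S_i$ is nonempty, restricting $\sigma^*$ to $S_i$ gives a closed walk whose edges, taken alternately, form two perfect matchings on $S_i$. Therefore

$$
\hat c(T_i)\le\hat c(\sigma^*)-\hat c(f_i),\qquad \hat c(M_i)\le\tfrac12\hat c(\sigma^*).
$$

Since $\hat c(e_1)+\hat c(e_2)\le\hat c(f_1)+\hat c(f_2)$, we conclude that

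$$
\hat c(\sigma)\le\sum_{i=1}^2\bigl(\hat c(f_i)+\hat c(T_i)+\hat c(M_i)\bigr)\le3\,\hat c(\sigma^*).\qquad\square
$$

In Step 1 it suffices to consider the two cheapest cross-edges at each vertex of $V_1$. Indeed, any other edge of a connecting pair can be exchanged for one of the two at its end in $V_1$, chosen to avoid its partner's end in $V_2$. The algorithm therefore runs in $O(n^3)$ time.

## 4. A 2-approximation algorithm for `Biased-TSP`

We now regard the two parts as colours, and name them red and blue as convenient. We first turn a tree into a path, and then close the path using two vertices set aside in advance.

### 4.1. From a rooted tree to a path

For a tree $T$ in $G$ with root $r$, let $d(v)$ be the cost of the path from $r$ to $v$ in $T$.

**Lemma 3.** *For every tree $T$ in $G$ with root $r$, one can construct in $O(n^2)$ time a path $P$ with vertex set $V(T)$ and ends $s,t$ such that*

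*(i) every cross-edge of $P$ is an edge of $T$;*

*(ii) $r$ is an end of $P$, or $s$ and $t$ have different colours;*

*(iii) $d(s)+\hat c(P)+d(t)\le2\,\hat c(T)$.*

**Proof.** Say that $r$ is red. By induction, we have such a path for the subtree $T_z$ rooted at each child $z$ of $r$. Sort these paths by the colours of their ends, where any of the three lists may be empty:

- $R_1,\dots,R_p$ have two red ends.
- $B_1,\dots,B_q$ have two blue ends. By (ii), each can be oriented to start at a child of $r$.
- $Q_1,\dots,Q_m$ have one end of each colour. Orient $Q_j$ from red to blue for odd $j$, and from blue to red for even $j$.

Concatenate these paths and the one-vertex path $r$ as follows:

$$
P=\begin{cases}
(R_1,\dots,R_p,\ r,\ B_1,\dots,B_q)&\text{if }m=0,\\[2pt]
(r,\ R_1,\dots,R_p,\ Q_1,\ B_1,\dots,B_q,\ Q_2,\dots,Q_m)&\text{if }m\ge1.
\end{cases}
$$

For a one-vertex tree this gives $P=(r)$.

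If $m=0$ and $q\ge1$, then $P$ runs from a red vertex to a blue one. Otherwise $r$ is an end of $P$. This proves (ii). Every new edge joins two vertices of the same colour, except the edge from $r$ to $B_1$ in the first line, which belongs to $T$. This proves (i).

Each new edge $(u,v)$ costs at most $d(u)+d(v)$. This holds with equality for the exceptional edge, and by Lemma 1 for the others. Hence the left side of (iii) is at most the sum of $d(s')+\hat c(P')+d(t')$ over the concatenated pieces $P'$, where $s',t'$ are the ends of $P'$. The piece $r$ contributes 0. By induction, the piece from $T_z$ contributes at most $2\hat c(T_z)+2\hat c(r,z)$. These bounds sum to $2\hat c(T)$, which proves (iii).

There is one concatenation for each vertex of $T$, and each takes $O(n)$ time. □

### 4.2. From the path to a tour

Call a quadruple $(x,a,b,y)$ of distinct vertices *admissible* if $(a,b)$ is a cross-edge and at least one of $x,y$ has the colour of $b$. When treating such a quadruple, we name the colours so that $a$ is red and $b$ is blue.

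---

**Algorithm 2.**

*Input:* An instance $(G,\mathcal P,\hat c)$. *Output:* A Hamiltonian tour.

For every admissible quadruple $(x,a,b,y)$:

1. Let $T$ be an MST of $G-\{a,b\}$. If $x$ is red, attach $b$ to $T$ as a leaf by the edge $(y,b)$.
2. Root $T$ at $x$ and take the path $P$ of Lemma 3. Name its ends $s,t$ so that $s$ is red if their colours differ, and $s=x$ otherwise. Orient $P$ from $s$ to $t$.
3. If $t$ is red, let $\sigma=\langle a,P,a\rangle$. If $t$ is blue, let $\sigma=\langle a,P,b,a\rangle$, skipping the occurrence of $b$ in $P$ if there is one.

Return the cheapest $\sigma$ found.

---

**Lemma 4.** *For every admissible quadruple, $\sigma$ is a Hamiltonian tour and*

$$
\hat c(\sigma)\le2\bigl(\hat c(T)+\hat c(x,a)+\hat c(a,b)\bigr).
$$

**Proof.** Since $s$ is red or $s=x$, we have $\hat c(a,s)\le\hat c(a,x)+d(s)$, by Lemma 1 in the first case and trivially in the second.

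Suppose that $t$ is red. Then $s=x$ and this vertex is red, so $b$ lies on $P$ and $\sigma$ is a Hamiltonian tour. Lemma 1 gives $\hat c(t,a)\le d(t)+\hat c(x,a)$. By Lemma 3(iii), $\hat c(\sigma)\le2\hat c(T)+2\hat c(x,a)$.

Suppose that $t$ is blue. Lemma 1 gives $\hat c(t,b)\le d(t)+\hat c(x,a)+\hat c(a,b)$. By Lemma 3(iii), the closed walk $\langle a,P,b,a\rangle$ satisfies the stated bound. It visits every vertex, and only $b$ can be visited twice.

If $b$ lies on $P$, then $x$ is red, so $s$ is red and $y$ is blue. The only edge of $T$ at $b$ is $(y,b)$, so by Lemma 3(i) no cross-edge of $P$ meets $b$. As $b\ne s$, this occurrence of $b$ lies between two blue vertices of the walk. By Lemma 1, skipping it does not increase the cost. □

**Theorem 2.** *Algorithm 2 approximates the `Biased-TSP` within a factor of 2.*

**Proof.** Choose consecutive vertices $x,a,b,y$ of $\sigma^*$ such that $(a,b)$ is a cross-edge. If $(x,a,b,y)$ is not admissible, then $x$ and $y$ have the colour of $a$, and $(y,b,a,x)$ is admissible. Reversing $\sigma^*$ if necessary, we may thus assume that $(x,a,b,y)$ is admissible.

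Deleting $a$ and $b$ from $\sigma^*$ leaves a spanning path of $G-\{a,b\}$, of cost $\hat c(\sigma^*)-\hat c(x,a)-\hat c(a,b)-\hat c(b,y)$. The tree $T$ built for this quadruple costs at most as much as this path plus the edge $(b,y)$. Therefore

$$
\hat c(T)+\hat c(x,a)+\hat c(a,b)\le\hat c(\sigma^*),
$$

and Lemma 4 gives $\hat c(\sigma)\le2\,\hat c(\sigma^*)$. There are $O(n^4)$ quadruples and each takes $O(n^2)$ time, so the running time is $O(n^6)$. □

## 5. Conclusion

Each of Theorems 1 and 2 implies the 7/2 theorem of [6]. Theorem 2 shows that, with two parts, the guarantee of the double-tree algorithm can be recovered for every bias. We leave open whether the factor 3/2 can be recovered as well, and whether the factor 2 can be reached in quadratic time.
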